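# A Hierarchy of Persistent Relaxations for Markov Random Field Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary pairwise Markov Random Fields (MRFs), the variables that are integral in the standard LP relaxation are optimally labeled. This property, called persistency, is the basis of QPBO. It is lost with three labels or with the usual tighter relaxations. We show that it can be restored at an arbitrarily small price.

We *damp* the Sherali–Adams relaxation by letting its entries be slightly negative, by an amount set by a parameter $\delta$ and the unary marginals. For finite costs of any order, any finite label sets, any level and any $\delta>0$, the damped LP is persistent. Raising the level can only extend its partial labeling. As $\delta\to0$, its bound tends to the undamped bound, and its partial labeling becomes the largest autarky that the undamped LP can certify. For integer costs, $q$ labels and a fixed level, exact inference takes time $q^{O(g/\delta)}$ times a polynomial, where $g$ is the gap of the damped bound. Without damping the problem is NP-hard at $g=0$. For pairwise energies, a similar construction makes semidefinite relaxations persistent.

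Some damping is unavoidable. Unless P = NP, no persistent polynomial-time relaxation lies inside the three-label local polytope, and none adds a further class of facets to the roof dual.

## 1. Introduction

We consider MRFs over variables $x=(x_i)_{i\in V}$, where $x_i$ ranges over a label set $\mathcal L_i$ with $2\le|\mathcal L_i|\le q$. The task is to minimize

$$E(x)=\sum_{T\in\mathcal F}\theta_T(x_T), \tag{1}$$

where $\mathcal F$ is a family of *clusters* $T\subseteq V$ and the costs $\theta_T$ are finite. In a pairwise MRF only vertices and edges carry costs. Adding clusters of zero cost leaves $E$ unchanged but tightens its LP relaxation.

| Relaxation | Energies | Persistent? | Exact inference with gap $g$ |
|---|---|---|---|
| Roof dual [2, 7] | binary pairwise | Yes | fixed-parameter tractable [9, 14] |
| $k$-submodular [6, 9] | special classes | Yes | fixed-parameter tractable [9] |
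| Sherali–Adams [23] | any | No | NP-hard at $g=0$ |
| **Damped Sherali–Adams** | **any** | **Yes** | $q^{O(g/\delta)}\cdot\mathrm{poly}$ |

Table 1. Relaxations for MRF inference. The last column assumes integer costs. The last two rows refer to a fixed level, and the "No" holds at every fixed level unless P = NP (Theorem 14).

### 1.1. Persistent relaxations

Wang and Zabih [25] study how to label part of an MRF optimally, and propose a hierarchy of tests that trades computation for larger partial labelings. Their reference point is QPBO. It solves one relaxation, the roof dual, and whatever comes out integral is correct.

The standard hierarchies of relaxations do not behave like this. Their bounds are much stronger, but their integral variables may be wrong. Methods for more labels or tighter relaxations therefore guess a labeling and then verify and prune it [20, 22, 24]. For the stable set problem there is even an impossibility theorem: under natural conditions, the only persistent LP formulations are the edge formulation and the exact one [18]. This suggests that persistency is a peculiarity of a few weak relaxations. We show that persistent relaxations lie arbitrarily close to every level of the standard hierarchies.

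### 1.2. Contributions and outline

We replace each nonnegativity constraint $\mu_T(z)\ge0$ of the Sherali–Adams relaxation by

$$\mu_T(z)\ \ge\ -\delta\,(|T|-1)\,\big(1-\mu_i(\beta)\big)\qquad\text{for all } i\in T,\ \beta\ne z_i . \tag{2}$$

This one change has the following consequences.

- The LP becomes persistent, and its partial labelings are nested as the level increases (Theorem 7). For binary pairwise MRFs a variant starts exactly at the roof dual (Corollary 8).
- Both the bound and the certifying power of the undamped LP are recovered as $\delta\to0$ (Theorem 9).
- For integer costs and a fixed level, inference is fixed-parameter tractable in the gap of the damped bound (Theorem 11). No assumption is made on the graph or on the form of the costs.

For pairwise energies, Theorem 13 extends persistency to approximations of other convex relaxations, including semidefinite ones. Theorem 14 shows that some damping is necessary unless P = NP.

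Our results are theoretical, and we report no experiments. We do not label more variables than the verification method of [20, 21] does with the same clusters, and we do not compete with the speed of [25]. What is new is that the relaxation itself is persistent, together with the algorithmic consequences of its dual.

Section 2 reviews earlier work. Section 3 develops the hierarchy, and Section 4 proves the limitation.

## 2. Related Work

Nemhauser and Trotter [16] proved persistency for the edge relaxation of the stable set problem, and Hammer, Hansen and Simeone [7] proved it for the roof dual. Our proof follows their classical pattern of moving the integral coordinates slightly toward a competing solution. Generalizations use bisubmodular or $k$-submodular relaxations [6, 9, 11], or encode labels by binary variables [10, 26]. To our knowledge, none of these families approaches the Sherali–Adams bounds on general energies. Adams, Lassiter and Sherali [1] give conditions on the dual multipliers under which a particular solution of a higher-level relaxation is persistent.

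A second line of work tests a proposed substitution of labels. Dead End Elimination [4] and the conditions of [25] do so with local computations, and Kovtun's method [12] uses max-flow. Swoboda et al. [24] use a general relaxation. Shekhovtsov [20, 21] introduced relaxed improving mappings and showed how to find the best one for a given test labeling; see also [22]. Our Definition 2 is a case of his criterion. Lang et al. [13] give stability conditions on a Potts instance under which the LP is correct on a block.

Rodríguez-Heck et al. [18] proved the impossibility theorem mentioned above. One of their conditions requires the inequalities to come from facets of the exact polytope, which the damped inequalities (2) are not. They leave open the cases of nonlinear relaxations and of quadratic binary optimization. Corollary 8 and Theorems 13 and 14 address both questions for binary MRFs.

Known algorithms parameterized above an LP bound rely on half-integrality [9, 14]. Ours uses the structure of the damped dual, combined with random separation [3] and its standard derandomization [15].

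## 3. Damped Hierarchy of Relaxations

**Notation and preliminaries.** We assume that $\mathcal F$ is closed under taking subsets and contains all singletons. Let $k\ge2$ be its largest cluster size. *Level* $k$ is the family of all sets of size at most $k$. We write $[\cdot]$ for an indicator and $\mathcal L_T=\prod_{i\in T}\mathcal L_i$.

A *consistent family* $\mu$ consists of real tables $\mu_T:\mathcal L_T\to\mathbb R$, for $T\in\mathcal F$, such that $\mu_\emptyset=1$ and summing $\mu_T$ over variable $i$ gives $\mu_{T\setminus i}$. Entries may be negative. We identify a labeling, or a distribution over labelings, with its marginals, and we set $E(\mu)=\sum_T\langle\theta_T,\mu_T\rangle$.

The nonnegative consistent families form the Sherali–Adams polytope $\Lambda$. When the clusters are the vertices and edges, $\Lambda$ is the local polytope. With binary labels this is the roof dual.

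Overwriting by a partial labeling $x_S$ is the linear map

$$(x_S\oplus\mu)_T(z)=[z_{T\cap S}=x_{T\cap S}]\;\mu_{T\setminus S}(z_{T\setminus S}).$$

It preserves consistency, and on labelings it has the obvious meaning. The *integral part* of $\mu$ is the partial labeling formed by all pairs $(i,a)$ with $\mu_i(a)=1$.

**Definition 1.** *A partial labeling $x_S$ is an autarky if $E(x_S\oplus y)<E(y)$ for every labeling $y$ with $y_S\ne x_S$.*

An autarky agrees with every global minimizer. A *relaxation* is a compact convex set of consistent families that contains all labelings.

**Definition 2** ([20]). *A relaxation $Q$ certifies $x_S$ if $E(x_S\oplus\nu)<E(\nu)$ for every $\nu\in Q$ with $x_S\oplus\nu\neq\nu$.*

A certified partial labeling is an autarky.

**Definition 3.** *A relaxation $Q$ is persistent if, for all costs, the integral part of every minimizer of $E$ over $Q$ agrees with some global minimizer.*

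### 3.1. Persistency

For a consistent family $\mu$, let

$$\rho_i(a)=1-\max_{\beta\ne a}\mu_i(\beta).$$

This is a concave function of $\mu_i$. When $\mu_i$ is a distribution, $\rho_i(a)\in[0,1]$. If $i$ is integral, then $\rho_i$ is $1$ at its label and $0$ elsewhere. If $i$ is not integral, then $\rho_i$ is positive at *every* label, including labels outside the support of $\mu_i$.

**Definition 4** (Damped relaxation). *Let $\delta>0$ and $\gamma_T=\delta(|T|-1)$. The polytope $\Lambda^\delta$ consists of the consistent families such that*

$$\mu_T(z)\ \ge\ -\gamma_T\min_{i\in T}\rho_i(z_i)\qquad\text{for all nonempty } T\in\mathcal F,\ z\in\mathcal L_T. \tag{3}$$

Condition (3) is the linear system (2). For singletons it says that each $\mu_i$ is a distribution. Hence $\Lambda^\delta$ is bounded and contains $\Lambda$. It has at most $kq$ inequalities for each inequality of $\Lambda$.

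We write $B_\delta$ for the minimum of $E$ over $\Lambda^\delta$, and $B_0$ for the minimum over $\Lambda$. The *output* of $\Lambda^\delta$ consists of the variables that have the same integral value in all minimizers. It is the integral part of any point in the relative interior of the optimal face, so it can be computed by exact linear programming in time polynomial in the size of the LP.

**Lemma 5.** *Let $\mu\in\Lambda^\delta$ and let $x_S$ be a partial labeling.*

*(a) We have $x_S\oplus\mu=\mu$ if and only if $\mu_i(x_i)=1$ for all $i\in S$.*

*(b) We have $x_S\oplus\mu\in\Lambda^\delta$.*

*Proof.* (a) Necessity is clear. For sufficiency, let $i\in T\cap S$ and $a\ne x_i$. Since $\rho_i(a)=0$, all entries $\mu_T(z)$ with $z_i=a$ are nonnegative. They sum to $\mu_i(a)=0$, so they vanish. Summing out $T\cap S$ gives the claim.

(b) Entries that disagree with $x_S$ become zero. If $T\subseteq S$, the remaining entry is $1$. Otherwise a remaining entry equals $\mu_{T\setminus S}(z_{T\setminus S})$, which is at least $-\gamma_{T\setminus S}\min_{j\in T\setminus S}\rho_j(z_j)$. This implies (3), because $\gamma_{T\setminus S}\le\gamma_T$ and the new value of $\rho_i(z_i)$ is $1$ for $i\in T\cap S$. □

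The next lemma is the reason for the definition. It says that undoing the overwrite is always a feasible direction.

**Lemma 6.** *Let $\mu,\nu\in\Lambda^\delta$, and let $x_S$ be the integral part of $\mu$. For all sufficiently small $\varepsilon>0$,*

$$\mu^\varepsilon:=\mu+\varepsilon\,(\nu-x_S\oplus\nu)\in\Lambda^\delta .$$

*Proof.* The family $\mu^\varepsilon$ is consistent. Its unary marginals are $\mu_j$ for $j\notin S$ and $(1-\varepsilon)\mu_i+\varepsilon\nu_i$ for $i\in S$. Write $\rho$, $\rho^\nu$ and $\rho^\varepsilon$ for the functions associated with $\mu$, $\nu$ and $\mu^\varepsilon$. We check (3) for each pair $(T,z)$.

*Case 1: $T\cap S=\emptyset$.* Neither side of (3) changes.

*Case 2: $T\cap S\neq\emptyset$, and $z$ agrees with $x$ on $T\cap S$.* By continuity it suffices to show that (3) is strict at $\mu$. If $T\subseteq S$, then $\mu_T(z)=1$. Otherwise let $m=\min_{j\in T\setminus S}\rho_j(z_j)$. No variable outside $S$ is integral, so $m>0$. Also $m=\min_{j\in T}\rho_j(z_j)$. By Lemma 5(a),

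$$\mu_T(z)=\mu_{T\setminus S}(z_{T\setminus S})\ \ge\ -\gamma_{T\setminus S}\,m\ >\ -\gamma_T\,m .$$

*Case 3: $z_i\ne x_i$ for some $i\in T\cap S$.* By Lemma 5(a),

$$\mu^\varepsilon_T(z)=\varepsilon\,\nu_T(z)\ge-\gamma_T\min_{j\in T}\varepsilon\rho^\nu_j(z_j).$$

It remains to show that $\rho_j^\varepsilon(z_j)\ge\varepsilon\rho^\nu_j(z_j)$ for all $j\in T$. For $j\in S$ this follows from concavity. For $j\notin S$ the left side is the positive number $\rho_j(z_j)$, which exceeds $\varepsilon$ when $\varepsilon$ is small. □

**Theorem 7.** *Let $\delta>0$.*

*(a) The relaxation $\Lambda^\delta$ is persistent. In fact, the integral part $x_S$ of any minimizer satisfies $E(x_S\oplus y)\le E(y)$ for every labeling $y$.*

*(b) The output is certified by $\Lambda^\delta$, and is therefore an autarky. It extends every partial labeling that $\Lambda^\delta$ certifies.*

*(c) Adding clusters of zero cost, or replacing $\delta$ by a smaller positive value, can only raise the bound and extend the output.*

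*Proof.* (a) Let $\mu$ be a minimizer. Lemma 6 gives $E(\mu^\varepsilon)\ge E(\mu)$, that is, $E(\nu)\ge E(x_S\oplus\nu)$ for all $\nu\in\Lambda^\delta$. Take $\nu=y$. When $y$ is a global minimizer, so is $x_S\oplus y$.

(b) Take $\mu$ in the relative interior of the optimal face, so that its integral part $x_S$ is the output. If $x_S\oplus\nu\ne\nu$, then by Lemma 5(a) some $i\in S$ has $\nu_i(x_i)<1$. Then $\mu_i^\varepsilon(x_i)<1$, so $\mu^\varepsilon$ is feasible but not optimal. Hence $E(\nu)>E(x_S\oplus\nu)$.

Conversely, let $x'_{S'}$ be certified and let $\mu$ be any minimizer. The point $x'_{S'}\oplus\mu$ is feasible by Lemma 5(b). It cannot have smaller energy than $\mu$, so it equals $\mu$.

(c) Forgetting the added clusters maps the new polytope into the old one. This map preserves the energy and the unary marginals, and it commutes with overwriting. So the bound does not drop. By Lemma 5(a), the new polytope certifies whatever the old one does. Now apply (b). □

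With two labels, the pairwise constraints need no damping.

**Corollary 8.** *Suppose all variables are binary and $\gamma_T=\delta\max(|T|-2,0)$. Then Lemmas 5 and 6 and Theorem 7 remain true. For pairwise energies, every level is at least as tight as the roof dual, and labels every variable that the roof dual fixes in all of its optimal solutions.*

*Proof.* Strict growth of $\gamma_T$ was used only in Case 2 of Lemma 6, and it now fails only when $|T|=2$. In that case $\mu_T(z)=\mu_j(z_j)$ for a fractional binary variable $j$. This is positive, so (3) is still strict. For $k=2$ the polytope is the roof dual, and the last claim follows from Theorem 7(c). □

**Example.** Take a triangle of variables with labels $\{0,1,2\}$. Each edge costs $0$ on the pairs $(0,0)$, $(1,2)$ and $(2,1)$, and costs $1$ otherwise. Label $0$ has unary cost $1/4$. Add a binary variable $x_4$ that pays $1$ if exactly one of $x_1,x_4$ is $0$.

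The unique global minimizer is all zeros, with energy $3/4$. The local polytope attains energy $0$ by splitting the triangle evenly between labels $1$ and $2$. All of its minimizers therefore set $x_4=1$, which is integral and wrong. By Theorem 7, any positive damping removes this error.

### 3.2. The price of damping

A relaxation could be persistent simply by never having integral variables. We now show that damping gives up arbitrarily little. Let

$$\eta=\delta\,(k-1)\,q^k .$$

Let $\bar E$ be the mean energy of a uniformly random labeling. Let $d_i$ be the largest change in $E$ that can result from changing variable $i$ alone.

**Theorem 9.** *The following hold for Definition 4 and for the binary variant of Corollary 8.*

*(a) $B_0-\eta(\bar E-B_0)\le B_\delta\le B_0$.*

*(b) The output extends every $x_S$ that satisfies*

$$E(\nu)-E(x_S\oplus\nu)>\eta\sum_{i\in S}d_i\big(1-\nu_i(x_i)\big)\quad\text{for all }\nu\in\Lambda\text{ with }x_S\oplus\nu\ne\nu. \tag{4}$$

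*(c) For a fixed energy and all sufficiently small $\delta>0$, the output is the unique largest partial labeling certified by $\Lambda$. If $\mathcal F$ contains all subsets of $V$, this is the largest autarky.*

*Proof.* (a) The upper bound follows from $\Lambda\subseteq\Lambda^\delta$. Every entry of $\mu\in\Lambda^\delta$ is at least $-\eta q^{-k}$, and every entry of the uniform distribution $u$ is at least $q^{-k}$. So $(\mu+\eta u)/(1+\eta)\in\Lambda$, which gives $E(\mu)+\eta\bar E\ge(1+\eta)B_0$.

(b) By Theorem 7(b), it suffices to show that $\Lambda^\delta$ certifies $x_S$. Let $\mu\in\Lambda^\delta$ with $x_S\oplus\mu\ne\mu$, and put $r_i=1-\mu_i(x_i)$ for $i\in S$. Some $r_i$ is positive.

We correct the negative entries of $\mu$ using a distribution $\pi$ adapted to the $r_i$. Draw $\tau$ uniformly from $(0,1)$. Each $i\in S$ with $r_i<\tau$ takes the label $x_i$. All other variables take independent uniform labels.

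Fix $(T,z)$. Let $m$ be the minimum of $r_i$ over the $i\in T\cap S$ with $z_i\ne x_i$, or $1$ if there are none. Considering the event $\tau\le m$ gives $\pi_T(z)\ge mq^{-k}$. Moreover $\rho_i(z_i)\le r_i$ whenever $z_i\ne x_i$, so (3) gives $\mu_T(z)\ge-\eta q^{-k}m$. Hence

$$\nu=(\mu+\eta\pi)/(1+\eta)\in\Lambda .$$

Write $\Delta(\cdot)=E(\cdot)-E(x_S\oplus\cdot)$, which is linear. Since $(1+\eta)(1-\nu_i(x_i))\ge r_i$, condition (4) applies to $\nu$ and yields

$$\Delta(\mu)+\eta\,\Delta(\pi)>\eta\sum_{i\in S}d_ir_i .$$

Under $\pi$, variable $i\in S$ differs from $x_i$ with probability at most $r_i$. Thus $\Delta(\pi)\le\sum_{i\in S}d_ir_i$, and $\Delta(\mu)>0$.

(c) Suppose $\Lambda$ certifies $x_S$. At a vertex of $\Lambda$ that the overwrite fixes, both sides of (4) vanish. At each of the finitely many other vertices the left side is positive, so (4) holds there for small $\eta$. By linearity (4) then holds on $\Lambda$.

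There are finitely many partial labelings, so for small $\delta$ the output extends all those certified by $\Lambda$. The output is itself certified by $\Lambda^\delta\supseteq\Lambda$. If $\mathcal F$ contains all subsets, then $\Lambda$ is the convex hull of the labelings and certifies exactly the autarkies. □

**Example.** On three binary variables, let each pair pay $1$ for agreeing, and let each variable pay $1/4$ for differing from $(0,0,1)$. The unique optimum is $(0,0,1)$, with energy $1$. The roof dual attains $3/8$. Fixing any one variable breaks the cycle and makes the roof dual exact, so none of its minimizers has an integral variable. At level $3$ with small $\delta$, Theorem 9(c) labels all three variables.

### 3.3. Exact inference above the damped bound

In this subsection we use Definition 4 with $0<\delta\le1$. Let

$$g=\min_xE(x)-B_\delta$$

be the gap. The dual of the damped LP has an unusual form: it bounds the energy on both sides by a sum of unary functions.

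For $|T|\ge2$, index the constraints (2) by $c=(T,z,v,\beta)$, where $v\in T$ and $\beta\ne z_v$. Call $(v,\beta)$ the *anchor* of $c$. We say that a labeling $y$ *violates the anchor* if $y_v\ne\beta$.

LP duality gives multipliers $w_c\ge0$ and $w_{i,a}\ge0$, computable in polynomial time, such that for every labeling $y$,

$$E(y)-B_\delta=U(y)+\sum_c w_c\,[y_T=z], \tag{5}$$

where

$$U(y)=\sum_{i,a}w_{i,a}[y_i=a]+\sum_cw_c\,\gamma_T\,[y_v\ne\beta].$$

The function $U$ is a sum of unary terms, so a minimizer $b$ of $U$ can be read off directly.

**Lemma 10.** *For every labeling $y$,*

$$U(y)\le E(y)-B_\delta\le(1+1/\delta)\,U(y).$$

*Consequently $U(b)\le g$ and $E(b)\le\min_xE(x)+g/\delta$.*

*Proof.* The first inequality is immediate from (5). Since $\beta\ne z_v$, we have $[y_T=z]\le[y_v\neq\beta]$. Together with $\gamma_T\ge\delta$, this gives the second. For a global minimizer $y$ we get $U(b)\le U(y)\le g$, and hence $E(b)-B_\delta\le g+g/\delta$. □

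So one LP gives an approximation whose error is proportional to the gap. The same multipliers also guide an exact search.

**Theorem 11.** *Fix $k$, and suppose the costs are integers. Without knowing $g$, a deterministic algorithm finds a global minimizer in time $q^{O(g/\delta)}$ times a polynomial in the size of the LP. The constant in the exponent depends only on $k$.*

*Proof.* We first find a direction for each interaction, then show that an optimum differs from $b$ only in a sparse way, and finally search for it by minimum cuts.

*Step 1: expansion around $b$.* For nonempty $e\subseteq V$, define

$$E_e(y)=\sum_{D\subseteq e}(-1)^{|e\setminus D|}E(y_D\oplus b).$$

By Möbius inversion, $E(y)=E(b)+\sum_eE_e(y)$. The function $E_e$ is integer-valued and depends only on $y_e$. It vanishes whenever $y_i=b_i$ for some $i\in e$, and it is identically zero unless $e\in\mathcal F$. Call $e$ *active* if $|e|\ge2$ and $E_e\not\equiv0$.

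*Step 2: orientation.* Let $e$ be active, and choose $y$ with $|E_e(y)|\ge1$. Apply the alternating sum to (5). The constant and $U$ cancel because $|e|\ge2$. An indicator $[y_T=z]$ contributes at most $1$ in absolute value. It contributes nothing unless $T\supseteq e$ and $z$ agrees with $b$ on $T\setminus e$. The constraints with these two properties therefore have total multiplier at least $1$.

Consider such a constraint, with anchor $(v,\beta)$. If $v\notin e$, then $\beta\ne z_v=b_v$. So either $b$ violates the anchor, or the anchor is $(v,b_v)$ for some $v\in e$. This divides the constraints into at most $k+1$ classes, and one class has total multiplier at least $1/(k+1)$.

If a class with anchor $(v,b_v)$ is this heavy, call $v$ the *tail* of $e$, breaking ties arbitrarily. Otherwise choose any $v\in e$ as the tail.

*Step 3: a small witness.* Let $y$ be a global minimizer at minimum Hamming distance from $b$, and let $A=\{i:y_i\ne b_i\}$. Let $W$ be the union of $A$ and all active sets whose tail is in $A$. We claim that

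$$|W|\le c_k\,g/\delta,\qquad\text{where } c_k=1+k(k+1)2^{k+1}. \tag{6}$$

Let $e$ be an active set with tail in $A$. By Step 2, the constraints with $T\supseteq e$ whose anchors are violated by $b$ or by $y$ have total multiplier at least $1/(k+1)$. The total multiplier of *all* constraints with anchors violated by $b$ or $y$ is at most $(U(b)+U(y))/\delta\le2g/\delta$. Each cluster has at most $2^k$ subsets. Hence at most $(k+1)2^{k+1}g/\delta$ active sets have their tail in $A$.

Let $I$ consist of the variables of $A$ that lie in none of these sets. An active set contained in $A$ has its tail in $A$, so it does not meet $I$. Resetting $i\in I$ to $b_i$ therefore changes $E(y)$ by exactly $-E_{\{i\}}(y)$. By the choice of $y$ this change is positive, so $E_{\{i\}}(y)\le-1$.

No active set is contained in $I$, and thus $E(y_I\oplus b)\le E(b)-|I|$. Lemma 10 gives $|I|\le g/\delta$. This proves (6).

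*Step 4: search by minimum cut.* For a labeling $r$, let $V_r=\{i:r_i\ne b_i\}$. Call $C\subseteq V_r$ *closed* if it contains every active set $e\subseteq V_r$ whose tail is in $C$. For closed $C$, Step 1 gives

$$E(r_C\oplus b)=E(b)+\sum_{i\in C}\Big(E_{\{i\}}(r)+\sum_{\substack{e\subseteq V_r\text{ active}\\ \text{with tail } i}}E_e(r)\Big).$$

This is a linear function of $C$, and closedness is a system of implications between pairs of variables. So the best closed set is found by one minimum cut [17].

Suppose $r$ agrees with $y$ on $W$. Then $A\subseteq V_r$. An active set $e\subseteq V_r$ with tail in $A$ lies in $W$, so $y_i=r_i\neq b_i$ for all $i\in e$, and thus $e\subseteq A$. Hence $A$ is closed, and the minimum cut returns a global minimizer.

*Step 5: enumeration.* By [15], for $t\le N$ one can construct in time $2^{O(t)}\mathrm{poly}(N)$ a set of $N$-bit strings that exhibits all $2^t$ patterns on every $t$ coordinates. Encode each label with $\lceil\log_2q\rceil$ bits. This gives, in time $q^{O(s)}\mathrm{poly}(|V|)$, a family $\mathcal R_s$ of labelings that extends every partial labeling of at most $s$ variables.

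Algorithm 1 tries $s=0,1,2,\dots$. Since $E(\hat x)-B_\delta\ge g$, it can stop only when $s\ge c_kg/\delta$. By (6) and Step 4, $\hat x$ is then optimal. For the same reason, it does stop at $s=\lceil c_kg/\delta\rceil$. □

> **Input:** integer costs, clusters $\mathcal F$, damping $\delta$
> Solve the dual of $\Lambda^\delta$; compute $b$, the active sets and their tails; set $\hat x\leftarrow b$
> **for** $s=0,1,2,\dots$ **do**
> &emsp;**for** $r\in\mathcal R_s$ **do**
> &emsp;&emsp;find the closed set $C$ that minimizes $E(r_C\oplus b)$
> &emsp;&emsp;**if** $E(r_C\oplus b)<E(\hat x)$ **then** $\hat x\leftarrow r_C\oplus b$
> &emsp;**if** $s\ge c_k\,(E(\hat x)-B_\delta)/\delta$ **then return** $\hat x$

Algorithm 1: Exact inference above the damped bound.

The exponent has the right order. Take the 3-coloring energy $\sum_{ij}[x_i=x_j]$ on a graph with $m$ edges, with $k=2$. If the graph is colorable, Theorem 9(a) gives $g\le3\delta m$. A running time of $2^{o(g/\delta)}\mathrm{poly}$ would therefore contradict the Exponential Time Hypothesis [8]. The same instances have gap zero at every undamped level, so no such theorem holds there unless P = NP.

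The gap is small when an instance is close to one that the undamped LP solves with a margin. In particular, a few corrupted terms can be handled exactly, even when their location is unknown.

**Corollary 12.** *Fix $k$, and let $E=E_0+E_1$ have integer costs. Suppose some full labeling $x$ satisfies (4) for $E_0$, with $S=V$. Suppose the terms of $E_1$ have total range $D=\sum_T(\max\theta^1_T-\min\theta^1_T)$. Then $g\le(1+\eta)D$. Given only $E$ and $\delta$, Algorithm 1 minimizes $E$ in time $q^{O((1+\eta)D/\delta)}$ times a polynomial.*

*Proof.* By Theorem 9(b), the damped bound of $E_0$ is $E_0(x)$. Shift each term of $E_1$ to have minimum zero. Then $E_1(x)\le D$, and by Theorem 9(a) the damped bound of $E_1$ is at least $-\eta D$. So $B_\delta\ge E_0(x)-\eta D$, while $E(x)\le E_0(x)+D$. □

### 3.4. Other convex relaxations

Let the energy be pairwise, and let the clusters be the vertices and edges. Let $K\subseteq\Lambda$ be any relaxation that is closed under overwriting. Examples are the projections of the Lasserre relaxations, intersected with $\Lambda$. They are closed under overwriting because substituting constants into a square gives a square of no larger degree.

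Put $t_i=1-\max_a\mu_i(a)$. Define $K^\delta$ to be the set of $\mu\in\Lambda^\delta$ that have a *witness* $\nu\in K$, meaning that

$$\nu_i=\mu_i,\qquad|\mu_{ij}(a,a')-\nu_{ij}(a,a')|\le\delta\,(t_i+t_j) \tag{7}$$

for all vertices, edges and labels. Since $t_i$ is a minimum of $|\mathcal L_i|$ affine functions, (7) adds only polynomially many linear constraints to a description of $K$. Clearly $K\subseteq K^\delta$. With binary labels we may use the variant of Corollary 8, so that $K^\delta$ lies inside the roof dual. Write $\|\theta_{ij}\|_1$ for the sum of the absolute values of the entries of $\theta_{ij}$.

**Theorem 13.** *Let $K$ be as above and let $\delta>0$.*

*(a) The relaxation $K^\delta$ is persistent.*

*(b) Its bound is at least $\min_KE-2\delta\sum_{ij}\|\theta_{ij}\|_1$.*

*(c) Every minimizer over $K^\delta$ is integral on the output of $\Lambda^\delta$ and agrees with it.*

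*(d) Suppose a labeling $x$ satisfies $E(\nu)\ge E(x)+m\sum_i(1-\nu_i(x_i))$ on $K$, where $m>\delta\max_i\sum_j\|\theta_{ij}\|_1$. Then $x$ is the unique minimizer over $K^\delta$.*

*Proof.* (a) Let $\mu$ be a minimizer with witness $\nu$ and integral part $x_S$, and let $y$ be a labeling. By Lemma 6, $\mu^\varepsilon=\mu+\varepsilon(y-x_S\oplus y)\in\Lambda^\delta$ for small $\varepsilon$. We claim that

$$\nu^\varepsilon=(1-\varepsilon)\nu+\varepsilon\,(y_S\oplus\nu)\in K$$

is a witness for $\mu^\varepsilon$. The unary marginals agree. There are three kinds of edge.

- On an edge disjoint from $S$, nothing in (7) changes.
- On an edge inside $S$, both tables equal the mixture $(1-\varepsilon)x+\varepsilon y$.
- On an edge with $i\in S$ and $j\notin S$, Lemma 5(a) gives $\mu_{ij}=\nu_{ij}$. So the new tables differ by $O(\varepsilon)$, while (7) allows at least $\delta t_j>0$.

Thus $\mu^\varepsilon\in K^\delta$ for small $\varepsilon$. Optimality of $\mu$ gives $E(x_S\oplus y)\le E(y)$.

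(b) By (7),

$$E(\mu)\ge E(\nu)-\delta\sum_{ij}\|\theta_{ij}\|_1(t_i+t_j), \tag{8}$$

and $t_i\le1$.

(c) Overwriting a point and its witness preserves (7), because the two tables become equal on every edge that meets the overwritten set. So $K^\delta$ is closed under overwriting. It lies in $\Lambda^\delta$, so it certifies the output of $\Lambda^\delta$. Conclude as in Theorem 7(b).

(d) Use $t_i\le1-\mu_i(x_i)$ in (8). This gives $E(\mu)>E(x)$ unless $\mu_i(x_i)=1$ for all $i$. In that case $\mu=x$ by Lemma 5(a). □

For example, take Max-Cut with nonnegative weights, and let $K$ be the semidefinite relaxation of Goemans and Williamson [5] together with the roof constraints. The maximum cut is at least half the total weight. So Theorem 13 gives a persistent semidefinite relaxation with integrality ratio at least $0.878-O(\delta)$. The ratio of the roof dual is $1/2$.

## 4. Necessity of Damping

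One might hope for a persistent relaxation that satisfies the standard inequalities exactly, perhaps by adding further constraints of some other kind. We rule this out for every efficiently solvable family.

**Theorem 14.** *For each $n$, let $K_n$ be a persistent relaxation for pairwise energies on the complete graph with $n$ variables. Assume that, given integer costs, one can decide in polynomial time whether the minimum over $K_n$ is zero. Then each of the following implies P = NP.*

*(a) There are three labels, and every $K_n$ lies in the local polytope.*

*(b) There are two labels, and every $K_n$ lies in the local polytope. In addition, for some fixed $m\ge2$ there is a facet $f\ge0$ of the convex hull of the labelings of $m$ variables, different from the facets $\mu_{ij}(a,a')\ge0$, which every $K_n$ satisfies on all $m$-tuples of distinct variables.*

The triangle inequalities are the simplest instance of (b).

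*Proof.* Let $E$ be an energy with integer costs that is nonnegative on $K_n$. We show how to decide whether some labeling has energy zero.

Suppose one does. For a variable $i$ and a label $a$, let $E'=E+[x_i\ne a]$. This is also nonnegative on $K_n$. If some labeling has $E'=0$, then $\min_{K_n}E'=0$.

Conversely, suppose $\mu\in K_n$ has $E'(\mu)=0$. Then $\mu$ minimizes $E$ over $K_n$ and $\mu_i(a)=1$. By persistency, some global minimizer of $E$ has $x_i=a$, and this labeling has $E'=0$.

So we can find a label for $i$ that keeps the minimum at zero, replace $E$ by $E'$, and move to the next variable. If a zero-energy labeling exists, this produces one. If none exists, the procedure gets stuck or its final labeling fails a direct check.

For (a), apply the procedure to $\sum_{ij}[x_i=x_j]$, summed over the edges of a graph. This decides 3-colorability.

For (b), scale $f$ to have integer coefficients, and let $R\subsetneq\{0,1\}^m$ be its zero set. The relation $R$ cannot be defined by clauses of at most two literals. Otherwise some two-variable clause would hold throughout $R$, and the facet would lie in a proper face $\mu_{ij}(a,a')=0$. It would then equal that face, contrary to assumption.

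Schaefer's theorem [19] states that Boolean satisfiability over a finite set of relations is NP-complete unless the relations are all 0-valid, all 1-valid, all Horn, all dual Horn, all affine or all definable by 2-clauses. Take $R$ together with all two-variable clauses. The clauses exclude the first five cases, and $R$ excludes the last.

Given an instance over these relations, remove repeated variables within a constraint by introducing copies tied by two implications. Let $E$ have one copy of $f$ for each $R$-constraint and one violation indicator for each clause. This energy is pairwise and nonnegative on $K_n$. It vanishes exactly on the satisfying assignments, so the procedure decides an NP-complete problem. □
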